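\documentclass{siamart190516}
\usepackage{amsfonts,amssymb,algorithmic}
\newsiamthm{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OK}{\mathcal{O}_K}
\newcommand{\wt}{\widetilde}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\Span}{Span}

\title{Roundoff Error Provably Lets Block Bidiagonalization Find Repeated Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block Krylov space with block size $b$ contains at most $b$ copies of any singular value. In practice the Lanczos method finds the other copies as well, and since the 1970s this has been attributed to roundoff. We prove that the explanation is correct and determine the rate. With unit roundoff $u$, the block bidiagonalization algorithm randUBV produces a rank-$r$ approximation within a factor $1+\eps$ of optimal after $\mathcal{O}((1+r/b)\,\eps^{-1/2}\log(1/u))$ iterations, whatever the gaps and multiplicities of the leading singular values. We assume that matrix-vector products are accumulated in extended precision and rounded once, to a grid of limited absolute resolution. The bound then holds for all but a small fraction of the singular vector bases near any given one. It covers stochastic rounding for every spectrum, and deterministic rounding to nearest when there are enough distinct singular values to rule out breakdown. Under independent uniform errors it holds for every matrix. A matching lower bound shows that the time needed to find all copies is proportional to the number of digits carried.
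\end{abstract}

\section{Introduction}
We study the approximation of a matrix $A\in\R^{m\times n}$, $m\ge n$, by a matrix of rank $r$, using block Lanczos bidiagonalization \cite{GLO} with a block size $b$ that may be much smaller than $r$. Small blocks are hard to avoid in the {\it fixed-accuracy} problem, where the user supplies an error tolerance and $r$ is discovered along the way. Hallman's algorithm \texttt{randUBV} \cite{Hallman} is designed for this setting.

In exact arithmetic, small blocks face an obstruction. The projection of a block Krylov space onto an eigenspace of $A^TA$ has dimension at most $b$. If a leading singular value has larger multiplicity, then some of its copies are missed until the process breaks down and is restarted.

Computers behave differently. Parlett and Scott \cite{PS} and Simon and Zha \cite{SZ} explain that roundoff supplies the missing directions, which the iteration then amplifies. The effect is plainly visible in the experiments of \cite{Hallman,KS}, and Johnson and Kennedy \cite{JK} remark that it takes longer in higher precision. The design of \texttt{randUBV} depends on it, and Hallman names the absence of a rigorous convergence bound as the most important question left open by that work \cite[sec.~6]{Hallman}.

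A conventional rounding error analysis cannot provide such a bound. It uses only upper bounds on the errors, so it also applies when the errors vanish, and then the conclusion is false. Nor is it enough to show that one error has a component in a missing direction, since later errors are equally large and might cancel it. The purpose of this paper is to prove a convergence bound in which roundoff is the cause of convergence.

\subsection{Contributions}
Our main result is Theorem~\ref{thm:main}. It says that after
\begin{equation}\label{eq:rate}
N=\mathcal{O}\left(\Big(1+\frac rb\Big)\frac{\log(1/u)}{\sqrt\eps}\right)
\end{equation}
iterations, \texttt{randUBV} has captured every singular vector with $\sigma_i^2\ge(1+\eps)\sigma_{r+1}^2$, and its rank-$r$ truncation is within a factor $1+\eps$ of optimal in the Frobenius norm. With logarithmically many digits, the number $2Nb$ of matrix-vector products matches, for every $b\le r$, the bound of Musco and Musco \cite{MM} for $b=r$, apart from the argument of the logarithm. One-sided reorthogonalization, deflation, and augmentation are all allowed. The result has three further features.
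\begin{itemize}
\item It needs no statistical model of roundoff. It covers deterministic rounding to nearest, provided that $A$ has somewhat more distinct singular values than there are Lanczos vectors. For stochastic rounding this proviso is unnecessary.
\item It does not perturb the singular values, so multiplicities are exact. We exclude only a small fraction of the singular {\it vector} bases in a small ball about any given basis. If the errors are modeled as independent and uniform, no matrix is excluded (Corollary~\ref{cor:every}).
\item It is sharp. For $r>b$, finding all $r$ copies of a singular value can require \eqref{eq:rate} iterations up to a constant factor, the term $\log(1/u)$ included (Theorem~\ref{thm:lower}).
\end{itemize}

The result also has limits. We assume that products with $A$ and $A^T$ are accumulated in extended precision and rounded once, and that very small entries of these products underflow gradually. We require $u$ to be below an inverse polynomial in the problem parameters. That polynomial is not optimized, and we do not claim useful numerical constants for double precision.

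The proof does not track individual rounding errors. Suppose that a singular vector stays hidden during a stretch of iterations that yields few large Ritz values. We construct a rotation of the singular vectors, through an angle much {\it larger} than $u$, that exposes the hidden vector but changes all earlier products by much {\it less} than the spacing of the machine numbers. The computer performs the same run on the rotated matrix, bit for bit. Among the matrices that share a run, only a small fraction can therefore keep a vector hidden.

\subsection{Outline}
Section~\ref{sec:background} reviews \texttt{randUBV} and earlier work. Section~\ref{sec:model} states our assumptions on the implementation. Section~\ref{sec:conv} proves the convergence bound, section~\ref{sec:lower} proves that it is sharp, and section~\ref{sec:conclusions} lists some remaining questions.

\subsection{Notation}\label{sec:notation}
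We write $\|\cdot\|$ for the Euclidean and operator norms and $e_i$ for coordinate vectors. The singular values of $A$ are $1=\sigma_1\ge\cdots\ge\sigma_n$, and we put $M=A^TA$ and $\lambda_i=\sigma_i^2$. Eigenvalues are listed in decreasing order. A best rank-$r$ approximation to $X$ is $[X]_r$, and $\smin$ of a $p\times q$ matrix is its $\min(p,q)$-th singular value.

We fix a rank $r\ge1$ with $\sigma_{r+1}>0$, an accuracy $\eps\in(0,1]$, a failure probability $\delta\in(0,1)$, a radius $\rho>0$, and an iteration count $N$ with $(N+1)b\le n$. Let $K$ be any number with
\[
K\ge\max\{2m,\ 1/\eps,\ 1/\delta,\ 1/\rho,\ 1/\sigma_{r+1}\}.
\]
The letters $C,c$ denote positive constants that may change from line to line and depend only on the exponents implicit in Assumptions~\ref{as:stable} and~\ref{as:round}. We write $x\lesssim y$ for $x\le K^Cy$, and $\OK(y)$ for a quantity of norm $\lesssim y$. {\it Throughout, we assume that $u\le K^{-C_*}$ for a sufficiently large constant $C_*$, which is chosen last.}

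\section{Background}\label{sec:background}
This section describes the algorithm and what is known about it when the block size is small.

\subsection{Block Lanczos bidiagonalization}
Algorithm~\ref{alg:ubv} is \texttt{randUBV} with its stopping test omitted. We write $V_{(k)}=[V_1,\ldots,V_k]$, and similarly for other sequences of blocks. The orthogonal projector onto $\Span V_{(k)}$ is $\Pi_k$.

\begin{algorithm}[H]
\caption{$N$ iterations of \texttt{randUBV} \cite{Hallman}}\label{alg:ubv}
\begin{algorithmic}[1]
\STATE{Draw a standard Gaussian $\Omega\in\R^{n\times b}$; $V_1=\mathrm{qr}(\Omega)$; $U_0=0$; $L_1=0$}
\FOR{$k=1,\ldots,N$}
\STATE{$U_kR_k=\mathrm{qr}(AV_k-U_{k-1}L_k)$}
\STATE{$V_{k+1}L_{k+1}^T=\mathrm{qr}\big((I-\Pi_k)(A^TU_k-V_kR_k^T)\big)$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The QR factorizations may discard negligible columns (deflation). If this happens to $V_{k+1}$, it is restored to $b$ columns with random vectors orthogonal to all earlier ones (augmentation), and $L_{k+1}$ is padded with zeros. The blocks $U_k$ are neither augmented nor reorthogonalized. Let $B$ be the block bidiagonal matrix with diagonal blocks $R_1,\ldots,R_N$ and superdiagonal blocks $L_2,\ldots,L_N$. The approximation that we analyze is
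\[
\widehat A_r=U_{(N)}[B]_rV_{(N)}^T.
\]

\subsection{Block size and repeated singular values}
For $b=r$, Musco and Musco \cite{MM} prove that $\mathcal{O}(\eps^{-1/2}\log(n/\eps))$ iterations suffice in exact arithmetic. Meyer, Musco, and Musco \cite{MMM} obtain a similar number of matrix-vector products for $b=1$, and Chen et al.~\cite{CEMMR} for all $b\le r$, at the price of a logarithmic dependence on the smallest gap among the leading singular values. Kressner and Shao \cite{KS} establish the sharp dependence on the gaps $\lambda_i-\lambda_{i+b}$. These small-block bounds are necessarily infinite when a leading multiplicity exceeds $b$. The remedy in \cite{MMM,CEMMR} is to split the spectrum by adding a random diagonal matrix, and then to run the method in exact arithmetic.

Finite precision analyses address other questions. Greenbaum \cite{Greenbaum} shows that Lanczos without reorthogonalization behaves like exact Lanczos on a larger matrix with clustered eigenvalues, and Paige \cite{Paige} studies the accuracy that it eventually attains. Barlow \cite{Barlow} proves backward stability for one-sided reorthogonalization with $b=1$. To our knowledge, no earlier result bounds the time that roundoff needs to produce a missing copy of a singular value.

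\section{Implementation details}\label{sec:model}
We now specify the arithmetic and the distribution of the singular vectors. The assumptions are required for every matrix with the given singular values, and all maps are taken to be measurable.

\subsection{Stability of the recurrence}
From here on, $U_k,V_k,R_k,L_k$ denote computed quantities.

\begin{assumption}\label{as:stable}
The blocks depend on $A$ only through the computed products $AV_k$ and $A^TU_k$ formed so far. The random numbers used are independent of $A$ and of each other. We have $(I-\Pi_1)\Omega=\OK(u\|\Omega\|)$, and for $k\le N$,
\begin{gather}
V_{(k+1)}^TV_{(k+1)}=I+\OK(u),\qquad U_k^TU_k=I+\OK(u),\notag\\
AV_k=U_{k-1}L_k+U_kR_k+\OK(u),\label{eq:rec1}\\
(I-\Pi_k)A^TU_k=V_{k+1}L_{k+1}^T+\OK(u).\label{eq:rec2}
\end{gather}
\end{assumption}

These are the usual guarantees for QR and reorthogonalization by Householder reflections, with a deflation tolerance of size $\OK(u)$. The errors are otherwise arbitrary, and different blocks $U_k$ need not be orthogonal.

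Let $[W_1,\ldots,W_{N+1}]$ be the result of exact Gram--Schmidt orthonormalization of $V_{(N+1)}$. Then $W_k=V_k+\OK(u)$, and $W_{(k)}$ depends only on $V_{(k)}$. The following lemma is a block form of the backward stability in \cite{Barlow}.

\begin{lemma}\label{lem:back}
There is a symmetric $M'=M+\OK(u)$ such that the columns of $M'W_k$ lie in $\Span[W_{k-1},W_k,W_{k+1}]$ for $k\le N$, where $W_0=0$. The block tridiagonal matrix $T=W_{(N)}^TM'W_{(N)}$ satisfies $T=B^TB+\OK(u)$.
\end{lemma}
\begin{proof}
By \eqref{eq:rec1} and \eqref{eq:rec2}, all $L_k$ and $R_k$ have norm at most $3$, and
\begin{equation}\label{eq:ATU}
A^TU_{(k)}=W_{(k+1)}G_k+\OK(u)\quad\text{for some $G_k$ with }\|G_k\|\lesssim1.
\end{equation}
Multiplying \eqref{eq:rec1} by $A^T$ gives $(I-\Pi_{k+1})MW_k=\OK(u)$. Complete $W_{(N+1)}$ to an orthogonal matrix with one further block. In this basis, delete the blocks of $M$ outside the tridiagonal band to obtain $M'$.

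By \eqref{eq:rec2}, $V_{k+1}^TA^TU_k=L_{k+1}^T+\OK(u)$ and $V_{k+1}^TA^TU_{k-1}=\OK(u)$. Hence $V_{k+1}^TMV_k=L_{k+1}^TR_k+\OK(u)$. Multiplying \eqref{eq:rec1} by $U_{k-1}^T$ and using $U_{k-1}^TAV_k=L_k+\OK(u)$ gives $U_{k-1}^TU_kR_k=\OK(u)$. Therefore $V_k^TMV_k=L_k^TL_k+R_k^TR_k+\OK(u)$. These are the blocks of $B^TB$.
\end{proof}

\subsection{Rounding of the products}
\begin{assumption}\label{as:round}
Each product $AV_k$ or $A^TU_k$ is formed with an error $\OK(u^2)$, which may depend on the factors in any way. Each entry is then rounded to a grid whose spacing on $[-2,2]$ is between $u^{3/2}$ and $2u$.
\end{assumption}

The first part holds if $A$ is stored and applied in doubled precision. The second holds for fixed point numbers, and for floating point numbers with gradual underflow at about $\sqrt u$. With a wider exponent range, our results cover the runs in which no entry of a product is that small, since these runs are the same in both formats.

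We consider {\it rounding to nearest} and two kinds of {\it randomized rounding}. In stochastic rounding, a number in the grid interval $[x,x']$ is rounded up if it exceeds $x+\tau(x'-x)$. In shifted rounding, it is moved to the nearest point of $2u(\mathbb{Z}+\tau)$, so that the error is uniform on $[-u,u]$ and independent of the past. In both cases $\tau$ is uniform on $[0,1]$ and drawn afresh for each entry.

Once the random numbers are fixed, each rule is a step function, whose points of discontinuity we call {\it thresholds}. Put $\zeta=u^{13/8}$.

\begin{definition}
A product $AV_k$ or $A^TU_k$ is safe if each of its exact entries is farther than $\zeta$ from every threshold.
\end{definition}

\begin{lemma}\label{lem:same}
Fix the random numbers, and suppose that the first $j$ products in the run on $A$ are safe. Suppose that replacing $A$ by $A'$ in these products, with the other factors unchanged, alters them by at most $\zeta/2$ in norm. Then the runs on $A$ and $A'$ have the same first $j$ computed products.
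\end{lemma}
\begin{proof}
By induction, both runs multiply the same block at each stage. Before rounding, both results are within $\zeta/2+\OK(u^2)<\zeta$ of the exact product with $A$, so they are rounded identically.
\end{proof}

\subsection{The singular vectors}\label{sec:vectors}
Fix any matrix with a full SVD $A_0=P_0\Sigma Q_0^T$. Give $\mathcal{G}=O(m)\times O(n)$ the Riemannian metric induced by the Frobenius norm, and let $\mathcal{S}$ be the geodesic ball of radius $\rho$ about $(P_0,Q_0)$. We take
\[
A=P\Sigma Q^T,\qquad \omega=(P,Q)\ \text{uniformly distributed on }\mathcal{S}.
\]
For small $\rho$, this is a slight rotation of an arbitrary matrix. Taking $\rho$ large and averaging over the components of $\mathcal{G}$ gives Haar distributed singular vectors, as in the synthetic tests of \cite{Hallman}. The rotation does nothing to remove the obstruction in exact arithmetic. We use it only through the next lemma.

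\begin{lemma}\label{lem:avg}
Let $\mathcal{C}_1,\mathcal{C}_2,\ldots\subset\mathcal{G}$ be disjoint, and let $\mathcal{B}_i\subset\mathcal{C}_i\cap\mathcal{S}$. Suppose that for each $i$ there is a random $g_i\in\mathcal{G}$, within distance $1/(2K^3)$ of the identity, such that $g_i^{-1}\mathcal{B}_i\subset\mathcal{C}_i$ always and $\Pr(g_i\omega\in\mathcal{B}_i)\le p$ for each fixed $\omega\in\mathcal{C}_i$. Then a uniform point of $\mathcal{S}$ lies in $\bigcup_i\mathcal{B}_i$ with probability at most $2p$.
\end{lemma}
\begin{proof}
Let $\mathcal{S}^+$ be the concentric ball of radius $\rho+1/(2K^3)\le\rho(1+1/(2m^2))$. The metric is bi-invariant, so it has nonnegative curvature, and $\dim\mathcal{G}\le m^2$. By the Bishop--Gromov inequality, the volume of a ball divided by its radius to the power $\dim\mathcal{G}$ is nonincreasing in the radius. Thus $\mathrm{vol}\,\mathcal{S}^+\le2\,\mathrm{vol}\,\mathcal{S}$. By invariance and Fubini's theorem,
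\[
\mathrm{vol}\,\mathcal{B}_i=\mathbb{E}\,\mathrm{vol}(g_i^{-1}\mathcal{B}_i)=\int_{\mathcal{C}_i\cap\mathcal{S}^+}\Pr(g_i\omega\in\mathcal{B}_i)\,d\omega\le p\,\mathrm{vol}(\mathcal{C}_i\cap\mathcal{S}^+).
\]
Summing over $i$ completes the proof.
\end{proof}

\section{Convergence in finite precision}\label{sec:conv}
We first show that failure to converge requires a hidden direction, and then that a hidden direction is unlikely as long as the products are safe. After verifying safety, we combine these facts.

Put $\alpha=\eps/10$ and fix a level $\theta\in[\lambda_{r+1}/2,2\lambda_{r+1}]$. Define
\[
\theta_j=(1+j\alpha/4)\,\theta\quad(1\le j\le4),\qquad \ell=\lceil3\alpha^{-1/2}\ln(2/u)\rceil .
\]
We assume that
\begin{equation}\label{eq:N}
N\ge(2\ell+2)(\lceil4r/b\rceil+1),
\end{equation}
so in particular $\ell\le K$. Let the columns of $Q_+$ be the columns of $Q$ with $\lambda_i\ge\theta_1$, and let $\Lambda$ be the diagonal matrix of these $\lambda_i$. We say that the run {\it converges at level $\theta$} if all columns of $Q$ with $\lambda_i\ge\theta_4$ are within $\OK(u)$ of $\Span V_{(N)}$, with the exponent supplied by Lemma~\ref{lem:visible} below. This is vacuous if $Q_+$ is empty, so we suppose that it is not.

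The Chebyshev polynomial $\mathcal{T}_\ell$ satisfies $\mathcal{T}_\ell(1+x)\ge\frac12(1+\sqrt{2x})^\ell$ for $x\ge0$, so $\mathcal{T}_\ell(1+\alpha/6)\ge1/u$. Let $\chi(x)=\mathcal{T}_\ell(x/\theta)$, let $t_1,\ldots,t_\ell$ be its zeros, and let $\psi_1,\ldots,\psi_\ell$ be the Lagrange polynomials for these nodes. For $\theta_1\le\mu\le1$ we have $\chi(\mu)\ge1/u$, and we set
\begin{equation}\label{eq:q}
q_\mu(x)=\frac{1-\chi(x)/\chi(\mu)}{\mu-x}=\sum_{j=1}^\ell\frac{\psi_j(x)}{\mu-t_j}.
\end{equation}
The two expressions are polynomials of degree less than $\ell$ that agree at the nodes. On $[-\theta,\theta]$ we have $1/4\le q_\mu\lesssim1$. We also have $|\psi_j|\le\ell$ there, because $|\chi'|\le\ell^2/\theta$ and $|\chi'(t_j)|\ge\ell/\theta$.

\subsection{Quiet steps and hidden directions}
\begin{definition}
A step $k$ with $\ell<k\le N-3\ell-1$ is quiet if the principal submatrix of $T$ on blocks $k-\ell,\ldots,k+\ell$ has fewer than $b/2$ eigenvalues greater than $\theta$.
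\end{definition}

At a quiet step, more than half of the current block behaves as though $M$ had no spectrum above $\theta$.

\begin{lemma}\label{lem:quiet}
If step $k$ is quiet, there is $Z\in\R^{b\times z}$ with $z>b/2$ orthonormal columns such that
\begin{equation}\label{eq:quiet}
\|p(M')v\|\le\|v\|\max_{[-\theta,\theta]}|p|,\qquad v^Tp(M')v\ge\|v\|^2\min_{[-\theta,\theta]}p
\end{equation}
for all $v\in\Span(W_kZ)$ and all polynomials $p$ of degree at most $\ell$. Moreover,
\begin{equation}\label{eq:small}
Z^TW_k^TQ_+=\OK(u).
\end{equation}
\end{lemma}
\begin{proof}
Let $W_*=[W_{k-\ell},\ldots,W_{k+\ell}]$ and $T_*=W_*^TM'W_*$. By Lemma~\ref{lem:back}, $p(M')W_k=W_*p(T_*)W_*^TW_k$. Let $Z$ span the vectors $x\in\R^b$ for which $W_*^TW_kx$ is orthogonal to all eigenvectors of $T_*$ with eigenvalue above $\theta$. There are fewer than $b/2$ constraints, and the other eigenvalues of $T_*$ lie in $[-\theta,\theta]$. This proves \eqref{eq:quiet}.

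Let $w$ be a column of $Q_+$ with eigenvalue $\mu$. By \eqref{eq:q},
\[
w^Tv=w^T(M-M')q_\mu(M')v+w^T\chi(M')v/\chi(\mu),
\]
and both terms are $\OK(u\|v\|)$ by \eqref{eq:quiet}.
\end{proof}

Next we measure how well the first $k$ blocks see the leading singular vectors. Let $\mathcal{F}$ consist of the $2\ell+1$ functions
\[
1,\qquad\frac1{x-t_j},\qquad\frac1{x(x-t_j)}\qquad(1\le j\le\ell),
\]
and form the block row
\[
F_k=\big[\,f(\Lambda)\,Q_+^TW_{(k)}\,\big]_{f\in\mathcal{F}}.
\]
As in \cite{MMM}, we treat $W_{(k)}$ as a starting block for a Chebyshev filter. The rational functions cost nothing extra, because their poles are zeros of the filter.

\begin{lemma}\label{lem:visible}
There is a constant $C_0$ with the following property. If $k\le N-3\ell-1$ and $\|h^TF_k\|>K^{C_0}u$ for every unit vector $h$, then the run converges at level $\theta$.
\end{lemma}
\begin{proof}
Let $Q',\Lambda'$ hold the eigenpairs of $M'$ with eigenvalue at least $\theta_2$, and put $E=Q_+^TQ'$. The Davis--Kahan theorem gives $Q'=Q_+E+\OK(u)$, so $\|Eh\|\ge\|h\|/2$ for all $h$. We have $\Lambda E-E\Lambda'=Q_+^T(M-M')Q'$, and each $f\in\mathcal{F}$ has $|f'|\lesssim1$ on $[\theta_1,\infty)$. Comparing entries gives $f(\Lambda)E=Ef(\Lambda')+\OK(u)$. Hence
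\[
F':=\big[f(\Lambda')Q'^TW_{(k)}\big]_{f\in\mathcal{F}}=E^TF_k+\OK(u).
\]
For $C_0$ large enough, $F'$ therefore has a right inverse of norm at most $1/u$.

Let $w$ be a column of $Q'$ with eigenvalue $\mu\ge\theta_3$. There are vectors $a_f$ of norm at most $1/u$ such that $\sum_fQ'f(\Lambda')Q'^TW_{(k)}a_f=w$. Put $\xi(x)=x\,\chi(x)\,\mathcal{T}_\ell(x/\theta_2)^2$. Each product $\xi f$ is a polynomial of degree at most $3\ell+1$, so
\[
y=\xi(\mu)^{-1}\sum_{f\in\mathcal{F}}(\xi f)(M')\,W_{(k)}a_f
\]
lies in $\Span W_{(N)}$. Its projection onto $\Span Q'$ is $w$.

The remaining eigenvalues of $M'$ lie in $[-\theta,\theta_2]$. On this interval $|\xi f|\lesssim\chi(\mu)$, since $\chi(x)$ and $\chi(x)/(x-t_j)$ are $\OK(1)$ on $[-\theta,\theta]$ and are positive and nondecreasing for $x\ge\theta$. Also $\xi(\mu)\ge\mu\chi(\mu)u^{-2}$, since $\theta_3/\theta_2\ge1+\alpha/6$. Thus $y=w+\OK(u)$. By Davis--Kahan again, every column of $Q$ with $\lambda_i\ge\theta_4$ is within $\OK(u)$ of the span of these vectors $w$.
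\end{proof}

We call a unit vector $h$ with $\|h^TF_k\|\le K^{C_0}u$ a {\it hidden direction} at step $k$.

\subsection{Exposing a hidden direction}
The next lemma is the center of the paper. Changing a matrix without changing the products seen so far is a standard device in oracle lower bounds \cite{NY,Chewi}. Here it yields an upper bound, and it is rounding that leaves room for the change. The conclusion that the bad set is thin resembles the analysis of escape from saddle points in \cite{Jin}.

\begin{lemma}\label{lem:key}
Fix $k$. The probability that step $k$ is quiet, that it has a hidden direction, and that all products in iterations $1,\ldots,k-1$ are safe is $\OK(u^{1/16})$.
\end{lemma}
\begin{proof}
Put $d=u^{15/16}$.

{\it Step 1: cells.} Cut the real line into intervals of length $u^{7/8}$, with an independent uniform offset. Except with probability $\OK(u^{1/16})$, all entries of $P$ and $Q$ are farther than $d$ from the cuts. Fix the offset and all random numbers used by the algorithm. Call $\omega\in\mathcal{S}$ {\it bad} if it has this property and the three properties in the statement.

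Partition $\mathcal{G}$ into finitely many cells, according to the interval containing each entry of $P$ and $Q$ and the computed products in iterations $1,\ldots,k-1$. On a cell, $U_{(k-1)}$, $V_{(k)}$, and $W_{(k)}$ are constant, while $A$, $Q_+$, and $F_k$ vary by $\OK(u^{7/8})$.

Consider a cell that contains a bad point. Choose one as a reference, and mark its quantities with a tilde. Let $Z\in\R^{b\times z}$ be given by Lemma~\ref{lem:quiet} for the reference point. Let the $s$ orthonormal columns of $H$ span the eigenvectors of $\wt F_k\wt F_k^T$ with eigenvalue at most $u^{3/2}$. Then $s\ge1$ and
\begin{equation}\label{eq:H}
\|H^Tf(\Lambda)\wt Q_+^TW_{(k)}\|\le u^{3/4}\qquad(f\in\mathcal{F}).
\end{equation}
With $Z$, $W_k$, and $H$ now fixed, define for every $\omega\in\mathcal{G}$
\[
\Phi(\omega)=Z^TW_k^TQ_+H\in\R^{z\times s}.
\]

{\it Step 2: every bad point of the cell has $\smin(\Phi(\omega))\lesssim u$.} Suppose first that $s\le z$. Let $h$ be a hidden direction for $\omega$, and write $h=Hx+h_\perp$ with $H^Th_\perp=0$. Since $\|h^T\wt F_k\|\lesssim u^{7/8}$, the definition of $H$ gives $\|h_\perp\|\lesssim u^{1/8}$, and so $\|x\|\ge1/2$. Now
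\[
\Phi(\omega)x=Z^TW_k^TQ_+h-Z^TW_k^TQ_+h_\perp.
\]
The first term is $\OK(u)$ because $1\in\mathcal{F}$. The second is $\OK(u^{7/8}u^{1/8})$, by \eqref{eq:small} at the reference point.

Suppose instead that $s>z$. Lemma~\ref{lem:quiet} applied at $\omega$ gives a second subspace of $\R^b$ of dimension greater than $b/2$. It shares a unit vector $Zx$ with $\Span Z$, and $x^T\Phi(\omega)=\OK(u)$ by \eqref{eq:small} at $\omega$.

{\it Step 3: the rotation.} Let $\Gamma\in\R^{z\times s}$ satisfy $\|\Gamma\|_F\le d$, and let $v_i$ be the $i$-th column of $W_kZ\Gamma H^T$. Let $Y$ have columns $y_i=\Pi_kq_{\lambda_i}(\wt M')v_i$. By \eqref{eq:q},
\[
Y=\sum_{j=1}^\ell\Pi_k\psi_j(\wt M')W_kZ\,\Gamma H^T(\Lambda-t_jI)^{-1}.
\]
From \eqref{eq:quiet} and \eqref{eq:H} we obtain $\|Y\|\lesssim\|\Gamma\|_F$ and
\begin{equation}\label{eq:YX}
Y\wt Q_+^TW_{(k)}=\OK(du^{3/4}),\qquad Y\Lambda^{-1}\wt Q_+^TW_{(k)}=\OK(du^{3/4}).
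\end{equation}
Define the skew-symmetric matrices
\[
S_L=\wt A\big(Y\Lambda^{-1}\wt Q_+^T-\wt Q_+\Lambda^{-1}Y^T\big)\wt A^T,\qquad S_R=Y\wt Q_+^T-\wt Q_+Y^T,
\]
and let $g(\Gamma)=(e^{S_L},e^{S_R})\in\mathcal{G}$. Note that $g(\Gamma)^{-1}=g(-\Gamma)$.

{\it Step 4: the rotation barely changes the earlier products.} It sends a matrix $A$ in the cell to $e^{S_L}Ae^{-S_R}=A+D+\OK(du^{7/8})$. Here, since $\wt M\wt Q_+=\wt Q_+\Lambda$,
\[
D=S_L\wt A-\wt AS_R=\wt A\wt Q_+\big(Y-\wt MY\Lambda^{-1}\big)^T.
\]
The columns of $(\lambda_iI-\wt M')W_{(k-1)}$ lie in the range of $\Pi_k$, and $W_{(k-1)}^Tv_i=0$. Therefore \eqref{eq:q} and \eqref{eq:quiet} give
\begin{align*}
W_{(k-1)}^T(\lambda_iI-\wt M')y_i&=W_{(k-1)}^T(\lambda_iI-\wt M')q_{\lambda_i}(\wt M')v_i\\
&=-W_{(k-1)}^T\chi(\wt M')v_i/\chi(\lambda_i)=\OK(du).
\end{align*}
As $\wt M=\wt M'+\OK(u)$, it follows that $DV_{(k-1)}=\OK(du)$. On the other side, \eqref{eq:ATU} and \eqref{eq:YX} give
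\[
D^TU_{(k-1)}=\big(Y-\wt MY\Lambda^{-1}\big)\wt Q_+^TW_{(k)}\wt G_{k-1}+\OK(du)=\OK(du^{3/4}).
\]
Every product in iterations $1,\ldots,k-1$ thus changes by $\OK(u^{27/16})$, which is less than $\zeta/2$.

{\it Step 5: the rotation moves $\Phi$ in any desired direction.} For $\omega$ in the cell we have $\wt Q_+^TQ_+=I+\OK(u^{7/8})$. Together with \eqref{eq:small} at the reference point, this gives
\begin{equation}\label{eq:shift}
\Phi(g(\Gamma)\omega)=\Phi(\omega)+\mathcal{L}(\Gamma)+\OK(du^{7/8}),\qquad\mathcal{L}(\Gamma)=Z^TW_k^TYH.
\end{equation}
The map $\mathcal{L}$ is linear, and by \eqref{eq:quiet},
\[
\mathrm{tr}\big(\Gamma^T\mathcal{L}(\Gamma)\big)=\sum_iv_i^Ty_i=\sum_iv_i^Tq_{\lambda_i}(\wt M')v_i\ge\tfrac14\|\Gamma\|_F^2.
\]
So $\mathcal{L}$ is invertible, and its inverse has norm at most $4$.

{\it Step 6: averaging.} Let $J\in\R^{z\times s}$ have independent entries uniform on $[-d',d']$, and put $\Gamma=\mathcal{L}^{-1}(J)$ and $g=g(\Gamma)$. Choose $d'=K^{-C}d$ so that $\|\Gamma\|_F\le d$ and $\|S_L\|_F+\|S_R\|_F\le d$ always hold. Then $g^{-1}$ maps the bad points of the cell into the cell. Indeed, no entry of $P$ or $Q$ crosses a cut, and the computed products are unchanged by Step 4 and Lemma~\ref{lem:same}.

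Fix $\omega$ in the cell. If $g\omega$ is a bad point of the cell, then Step 2 and \eqref{eq:shift} give $\smin(\Phi(\omega)+J)\le t$, where $t=K^Cu$. The leading square submatrix of order $p=\min(z,s)$ then has a row within $t\sqrt p$ of the span of its other rows. Condition on the other rows and choose a unit vector normal to them. One of its entries has modulus at least $p^{-1/2}$, so for a given row the probability is at most $pt/d'$. The total is at most $p^2t/d'\lesssim u^{1/16}$. Lemma~\ref{lem:avg} now proves the claim.
\end{proof}

\subsection{Safety of the products}
For randomized rounding, safety is immediate. For rounding to nearest, we must show that no entry of a product is almost determined by the earlier products. This can fail near a breakdown, so we need a condition on the spectrum. Let $\nu=\lceil C_1(b+\ln(1/u))\rceil$, where $C_1$ is a sufficiently large absolute constant.

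\begin{definition}\label{def:rich}
The spectrum is rich if it contains $14N\nu\lceil1+\log_2(1/u)\rceil$ eigenvalues $\lambda_i$ that are at distance at least $1/K$ from each other and from zero.
\end{definition}

These eigenvalues may all lie in the tail, so the condition does not restrict the leading multiplicities. Their number exceeds $Nb$ only by logarithmic factors.

Split them into groups of $\nu$ consecutive values. For each group define a {\it bump} $\varphi$ that equals $1$ on the convex hull of the group and falls linearly to $0$ over a distance $1/(3K)$. The bumps have disjoint supports. Fix $A$, a bump $\varphi$, and a vector $w$ with $1\le\|\varphi(M)w\|/\|\varphi(M)\|_F\le2$. With probability at least $1-u$ over $\Omega$,
\begin{equation}\label{eq:gauss}
\text{all singular values of }\ \varphi(M)[\Omega,w]\,/\,\|\varphi(M)\|_F\ \text{ lie in }[0.9,2.1].
\end{equation}
To see this, note that $\|\varphi(M)\|\le1$ and $\|\varphi(M)\|_F^2\ge\nu$. Gaussian concentration and a net of size $e^{Cb}$ on the unit sphere of $\R^b$ show that the singular values of $\varphi(M)\Omega$ are within one percent of $\|\varphi(M)\|_F$, except with probability $e^{Cb-c\nu}$. The component of $\varphi(M)\Omega$ along $\varphi(M)w$ is a Gaussian vector in $\R^b$ with covariance at most $I$. Its norm is below $0.01\sqrt\nu$ with a similar probability, and \eqref{eq:gauss} follows.

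We also need a deterministic inequality. For a symmetric $M''$ with orthonormal eigenpairs $(x_i,w_i)$, a matrix $E$, and a vector-valued function $p$, write
\[
p(M'')\circ E=\sum_iw_iw_i^TE\,p(x_i).
\]
If $p(x)=\sum_jx^jp_j$, this equals $\sum_j(M'')^jEp_j$. Let $\varphi$ be a bump with support $\mathcal{I}$, let $G=\varphi(M'')E$, and let $x_0\in\mathcal{I}$. If $p$ is smooth on $\mathcal{I}$, then
\[
\varphi(M'')\big(p(M'')\circ E\big)=Gp(x_0)+\int_{\mathcal{I}}D_tGp'(t)\,dt,
\]
where $D_t$ is the spectral projector of $M''$ for $(t,\infty)$ if $t>x_0$, and minus the projector for $(-\infty,t)$ if $t<x_0$. Hence
\begin{equation}\label{eq:var}
\big\|\varphi(M'')\big(p(M'')\circ E\big)\big\|\ge\smin(G)\|p(x_0)\|-\|G\|\int_{\mathcal{I}}\|p'(t)\|\,dt.
\end{equation}

\begin{lemma}\label{lem:general}
Suppose that the spectrum is rich. There is $\gamma=K^{-C}$ such that, with probability at least $1-\delta/4$, every subdiagonal block of $T$ has $\smin\ge\gamma$, and every vector $e_i\in\R^n$ and every vector $A^Te_i$ is at distance at least $\gamma$ from $\Span W_{(N)}$. Condition \eqref{eq:N} is not needed for this.
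\end{lemma}
\begin{proof}
We first show that $P$ and $Q$ have no tiny entries. If $|Q(i,l)|\le t\le1/2$, then $|Q(j,l)|\ge1/(2\sqrt m)$ for some $j\ne i$. Rotate rows $i$ and $j$ through an angle uniform in $[-1/(4K^3),1/(4K^3)]$. On an arc that meets this event, $Q(i,l)$ moves monotonically with speed at least $1/(4\sqrt m)$. By Lemma~\ref{lem:avg} with a single cell, the event has probability $\OK(t)$. The same holds for $P$. So with probability at least $1-\delta/8$, all entries of $P$ and $Q$ have modulus at least $K^{-C}$. Fix such a pair $(P,Q)$.

Let $w$ be one of the vectors $e_i$ or $A^Te_i$. For each bump, the ratio $\|\varphi(M)w\|/\|\varphi(M)\|_F$ lies in $[K^{-C},1]\subset[u,1]$. So there are $\beta\ge K^{-C}$ and $14N$ bumps whose ratios lie in $[\beta,2\beta]$. Except with probability $\OK(u)$, we have $\|\Omega\|\lesssim1$, and \eqref{eq:gauss} holds for $w/\beta$ and these bumps, for every choice of $w$. Then $\Omega'=\Pi_1\Omega=\Omega+\OK(u)$ has rank $b$.

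Suppose that the $k$-th subdiagonal block of $T$ has $\smin<\gamma$. Change that block of $M'$ and its transpose by at most $\gamma$ to make them singular, and call the result $M''$. The columns of $\Omega',M''\Omega',\ldots,(M'')^k\Omega'$ are then linearly dependent. In this case take any $w$ and put $w'=w$.

Suppose instead that all these blocks are nonsingular, but that some $w$ is within $\gamma$ of $\Span W_{(N)}$. Put $M''=M'$ and $w'=\Pi_Nw$. Then $w'$ is a combination of the columns of $(M'')^j\Omega'$ with $j<N$.

In either case there is a nonzero polynomial $p:\R\to\R^{b+1}$ of degree less than $N$ with $p(M'')\circ E=0$, where $E=[\Omega',w'/\beta]$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Thus $\varphi(M'')E=\varphi(M)[\Omega,w/\beta]+\OK(\gamma+u)$, with an exponent independent of $\gamma$. For a suitable $\gamma=K^{-C}$, this matrix has condition number at most $4$ for each of the $14N$ bumps.

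Fewer than $N$ of their supports contain a zero of $p$. On each of the others, apply \eqref{eq:var} to $p/\|p\|$. The left side vanishes, so this spherical curve has length at least $1/4$ over the support. Its total length is then at least $13N/4>\pi N$. But by Crofton's formula (see \cite{EK}), the length of a spherical curve is $\pi$ times the expected number of its intersections with a random hyperplane through the origin. That number is less than $N$ almost surely, a contradiction.
\end{proof}

\begin{lemma}\label{lem:safe}
Suppose that rounding is randomized, or that it is to nearest and the spectrum is rich. Then all products in iterations $1,\ldots,N-1$ are safe with probability at least $1-\delta/2$.
\end{lemma}
\begin{proof}
With randomized rounding, the thresholds for an entry are independent of its exact value. One of them falls within $\zeta$ of that value with probability $\mathcal{O}(\zeta/u^{3/2})=\mathcal{O}(u^{1/8})$, and a union bound applies.

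Now consider rounding to nearest. Let $y$ be a column of an exact product in iteration $k<N$. If the product is $A^TU_k$, put $\Pi=I-\Pi_k$. If it is $AV_k$, let $\Pi$ be the spectral projector of $U_{(k-1)}U_{(k-1)}^T$ for $[0,u]$. In both cases $\Pi$ is determined by the random numbers and the earlier computed products. We claim that on the event of Lemma~\ref{lem:general},
\begin{equation}\label{eq:indep}
\smin\big(\Pi[e_i,y]\big)\ge K^{-C}\quad\text{for every }i.
\end{equation}

By Lemma~\ref{lem:back}, $\smin(L_{k+1}^TR_k)\ge\gamma/2$, so $L_{k+1}$ is square and $\smin(L_{k+1})\ge\gamma/6$. Hence any column $y'$ of $A^TU_k$ or of $MV_k$ is at distance at least $\gamma/7$ from $\Span W_{(k)}$, while it is within $\OK(u)$ of $\Span W_{(N)}$. Let $w$ be $e_i$ or $A^Te_i$, and let $\beta_1^2+\beta_2^2=1$. Then
\[
\|(I-\Pi_k)(\beta_1w+\beta_2y')\|\ge\max\big\{|\beta_1|\gamma-\OK(u),\ |\beta_2|\gamma/7-|\beta_1|\big\}\ge K^{-C}.
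\]
This proves \eqref{eq:indep} for $A^TU_k$. For $AV_k$, write $x=\beta_1e_i+\beta_2y$ as $\Pi x+U_{(k-1)}a$ with $\|a\|\lesssim u^{-1/2}$. By \eqref{eq:ATU}, $\|(I-\Pi_k)A^Tx\|\le\|\Pi x\|+\OK(\sqrt u)$. The last display bounds the left side from below, and \eqref{eq:indep} follows.

Put $S=\Pi(e_ie_j^T-e_je_i^T)\Pi$. Then $e_i^TSy$ is the $j$-th entry of $\|\Pi e_i\|^2\,\Pi y-(e_i^T\Pi y)\,\Pi e_i$. So \eqref{eq:indep} implies that $|e_i^TSy|\ge\gamma_1=K^{-C}$ for some $j$.

Fix the random numbers, the product, its column, and the indices $i,j$. By considering the first unsafe product, we see that it suffices to bound the probability of the following event: all earlier products are safe, $|e_i^TSy|\ge\gamma_1$, and $e_i^Ty$ is within $\zeta$ of a threshold. We use Lemma~\ref{lem:avg}, with cells defined by the earlier computed products. Multiply $P$ (for $AV_k$) or $Q$ (for $A^TU_k$) on the left by $e^{tS}$, with $t$ uniform in $[-u^{5/4},u^{5/4}]$.

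In the first case $\Pi U_{(k-1)}$ and $\Pi AV_{(k-1)}$ are $\OK(\sqrt u)$. In the second, $\Pi V_{(k)}=0$ and $\Pi A^TU_{(k-1)}=\OK(u)$. The earlier products therefore change by $\OK(u^{7/4})<\zeta/2$, and by Lemma~\ref{lem:same} the points of the event stay in their cells. On an arc that meets the event, $e_i^Te^{tS}y$ is monotone in $t$ with speed at least $\gamma_1/2$. It comes near $\mathcal{O}(u^{5/4}/u^{3/2})$ thresholds, each for a set of $t$ of length at most $4\zeta/\gamma_1$. The event thus has probability $\OK(\zeta/u^{3/2})=\OK(u^{1/8})$, and a union bound completes the proof.
\end{proof}

\subsection{Approximation accuracy}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $A$ be distributed as in section~\ref{sec:vectors}, and let Assumptions~\ref{as:stable} and~\ref{as:round} hold with $u\le K^{-C_*}$. Suppose that rounding is randomized, or that it is to nearest and the spectrum is rich. Run Algorithm~\ref{alg:ubv} with any block size $b$ for $N$ iterations, where
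\[
C\Big(1+\frac rb\Big)\frac{\log(1/u)}{\sqrt\eps}\le N\le\frac nb-1.
\]
Then the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Every unit right singular vector with $\sigma_i^2\ge(1+\eps)\sigma_{r+1}^2$ is within $\OK(u)$ of $\Span V_{(N)}$.
\item[(b)] $|\sigma_i(B)^2-\sigma_i^2|\le\eps\sigma_{r+1}^2$ for $i=1,\ldots,r$.
\item[(c)] $\|A-\widehat A_r\|_F^2\le(1+\eps)\|A-[A]_r\|_F^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bound on $N$ gives \eqref{eq:N}. Write $\lambda=\lambda_{r+1}$ and consider the two levels $\theta=(1+\alpha)\lambda$ and $\theta=\lambda/(1+\alpha)$. By Lemmas~\ref{lem:key} and~\ref{lem:safe}, with probability at least $1-\delta$ no quiet step has a hidden direction, at either level. We work on this event. We claim that at each level,
\begin{equation}\label{eq:dich}
\lambda_{2r}(T)>\theta\quad\text{or the run converges at level }\theta.
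\end{equation}
Consider the steps $k=j(2\ell+2)-\ell-1$ for $j=1,\ldots,\lceil4r/b\rceil$. If one of them is quiet, Lemma~\ref{lem:visible} gives convergence. Otherwise, each of their windows $k-\ell,\ldots,k+\ell$ has at least $b/2$ eigenvalues above $\theta$. Consecutive windows are separated by one block, so together they form a block diagonal principal submatrix of $T$. Interlacing gives $\lambda_{2r}(T)>\theta$, which proves \eqref{eq:dich}.

By the Courant--Fischer theorem, $\lambda_i(T)\le\lambda_i+\OK(u)$ for all $i$, and convergence at level $\theta$ gives $\lambda_i(T)=\lambda_i+\OK(u)$ whenever $\lambda_i\ge(1+\alpha)\theta$. At the upper level, the first alternative in \eqref{eq:dich} is therefore impossible. Since $(1+\alpha)^2\le1+3\alpha\le1+\eps$, this proves (a).

By \eqref{eq:rec1}, $AV_{(N)}=U_{(N)}B+\OK(u)$. So $\widehat A_r=AXX^T+\OK(u)$, where $X$ is $W_{(N)}$ times the $r$ leading right singular vectors of $B$. Lemma~\ref{lem:back} then gives $\sigma_i(B)^2=\lambda_i(T)+\OK(u)$ and
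\begin{equation}\label{eq:excess}
\|A-\widehat A_r\|_F^2-\|A-[A]_r\|_F^2=\sum_{i=1}^r\big(\lambda_i-\lambda_i(T)\big)+\OK(u).
\end{equation}
If the run converges at the lower level, each term of the sum is $\OK(u)$. Then (b) and (c) follow, since $\|A-[A]_r\|_F^2\ge\lambda\ge K^{-2}$.

Otherwise $\lambda_{2r}(T)>(1-\alpha)\lambda$. For $i\le r$, the difference $\lambda_i-\lambda_i(T)$ is $\OK(u)$ if $\lambda_i\ge(1+3\alpha)\lambda$, and is at most $4\alpha\lambda$ if not. This gives (b). Moreover $\lambda_{2r}\ge\lambda/2$, so $\|A-[A]_r\|_F^2\ge r\lambda/2$. The right side of \eqref{eq:excess} is then at most $8\alpha\|A-[A]_r\|_F^2+\OK(u)$, which gives (c).
\end{proof}

For the fixed-accuracy problem, part (c) says that after \eqref{eq:rate} iterations the computed factorization meets a tolerance $\tau$ when truncated to the rank $r$ that is optimal for $\tau/\sqrt{1+\eps}$.

In the classical statistical model of fixed point roundoff, the random rotation can be removed.

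\begin{corollary}\label{cor:every}
Let $A_0$ be any matrix with $\sigma_1=1$ and $\sigma_{r+1}>0$. Suppose that each entry of each product, and of each block $U_k$ and $V_k$, receives an independent error uniform on $[-u,u]$. Suppose that Algorithm~\ref{alg:ubv} is otherwise exact, with a fixed deflation tolerance $\OK(u)$. For $u$ and $N$ as in Theorem~\ref{thm:main}, conclusions (a)--(c) hold for $A_0$ with probability at least $1-2\delta$.
\end{corollary}
\begin{proof}
This process satisfies our assumptions, with shifted rounding. Apply Theorem~\ref{thm:main} with $\rho=\delta/(4m^{5/2})$ and with $K^6$ in place of $K$. Normalize the QR factorizations to have positive diagonals, so that the exact operations commute with orthogonal changes of basis. The run on $A$ is then equivalent to a run on $A_0$ in which each error vector is multiplied by an orthogonal matrix within $\rho$ of the identity. The image of $[-u,u]^m$ under such a matrix contains the same cube scaled by $1-\rho\sqrt m$. So the law of each error vector changes by at most $m^{3/2}\rho$ in total variation. There are at most $4m$ error vectors, and the probability of success changes by at most $\delta$.
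\end{proof}

\section{Sharpness of the bound}\label{sec:lower}
Theorem~\ref{thm:main} allows more iterations when the arithmetic is more accurate. We show that they are needed. The reason is that a matrix within $\OK(u)$ of $M$ splits a multiple eigenvalue only into a cluster of width $\OK(u)$, and a polynomial needs high degree to resolve so narrow a cluster.

\begin{theorem}\label{thm:lower}
Let $r>b$, $\lambda=1/(1+\eps)$, and $n\ge r+CN^2b\log^2(1/u)$. Let $A$ be distributed as in section~\ref{sec:vectors}, with
\[
\lambda_1=\cdots=\lambda_r=1,\qquad\lambda_{r+i}=\lambda\Big(1-\frac{i-1}{n-r}\Big)\quad(1\le i\le n-r).
\]
Let Assumption~\ref{as:stable} hold with $u\le K^{-C_*}$. If
\[
N\le c\Big\lfloor\frac{r-1}b\Big\rfloor\frac{\log(1/u)}{\sqrt\eps},
\]
then $\sigma_r(B)^2<(1+\lambda)/2$ with probability at least $1-\delta$. In particular, conclusion (a) of Theorem~\ref{thm:main} fails.
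\end{theorem}
\begin{proof}
The spectrum is rich. We use bumps for consecutive groups of $\nu$ eigenvalues throughout the tail. With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:general} holds, $\|\Omega\|\lesssim1$, and by \eqref{eq:gauss} each $G=\varphi(M')\Omega'$ has $\smin(G)\ge1$ and condition number at most $4$. Here $\Omega'=\Pi_1\Omega$. The map $p\mapsto p(M')\circ\Omega'$ is then a linear bijection from the $\R^b$-valued polynomials of degree less than $N$ onto $\Span W_{(N)}$.

Suppose that $\sigma_r(B)^2\ge(1+\lambda)/2$, and put $j=\lfloor(r-1)/b\rfloor$. By Lemma~\ref{lem:back}, the Rayleigh quotient of $M'$ is at least $(1+\lambda)/2-\OK(u)$ on an $r$-dimensional subspace of $\Span W_{(N)}$. Since $jb<r$, this subspace contains a unit vector $x=p(M')\circ\Omega'$ for which $p$ vanishes to order $j$ at $1$.

Let $\eta=K^Cu$ bound $\|M-M'\|$. Each eigenvalue of $M'$ is at most $\lambda+\eta$ or within $\eta$ of $1$. At least a third of $\|x\|^2$ must come from eigenvalues of the second kind, so
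\begin{equation}\label{eq:big}
\max_{|t-1|\le\eta}\|p(t)\|\ge K^{-C}.
\end{equation}

Let $\kappa$ be the maximum of $\|p\|$ on $[0,\lambda]$. Markov's inequality for polynomials gives $\|p'\|\le4N^2\kappa$ there. Some bump has its support $\mathcal{I}$ inside $[0,\lambda]$ and entirely within $\mathcal{O}(\nu/(n-r))$ of a maximizer. By the assumption on $n$, we have $\|p\|\ge0.9\kappa$ on $\mathcal{I}$ and $\int_{\mathcal{I}}\|p'\|\le0.1\kappa$. Now \eqref{eq:var} gives $1\ge\kappa/2$.

Bernstein's lemma states that a polynomial of degree at most $N$ bounded by $\kappa$ on $[-1,1]$ is bounded by $\kappa|t+\sqrt{t^2-1}|^N$ at any complex $t$, with the branch of modulus at least one. After rescaling, it gives $\|p(t)\|\le2e^{CN\sqrt\eps}$ on the complex disc $|t-1|\le\eps$. The maximum principle applied to $p(t)/(t-1)^j$ then gives
\[
\max_{|t-1|\le\eta}\|p(t)\|\le2(\eta/\eps)^je^{CN\sqrt\eps}.
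\]
Comparing with \eqref{eq:big} yields $CN\sqrt\eps\ge j\log(\eps/\eta)-C\log K\ge\frac j2\log(1/u)$. For small $c$ this contradicts the bound on $N$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have shown that roundoff removes the multiplicity obstruction for block Lanczos bidiagonalization, under the assumptions of section~\ref{sec:model}. In the worst case, each additional $b$ copies of a singular value cost $\Theta(\eps^{-1/2}\log(1/u))$ iterations on average, where $\eps$ is the relative gap to the rest of the spectrum. As a consequence, \texttt{randUBV} has a gap-independent guarantee at every block size, with no deliberate splitting of the singular values.

Three questions remain. First, our argument treats each product as rounded once. It does not cover products that are rounded after every scalar operation, because those depend on the individual entries of $A$. Second, we would like to remove the lower bound on the grid spacing, which would require showing that tiny entries of the products are rare. Third, for rounding to nearest we show that exceptional matrices are sparse near every matrix, but we do not identify them. Multiplicities often come from symmetry, so it would be valuable to know whether a random starting block suffices for the structured matrices that arise in this way.

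\end{document}
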